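# General Equilibrium Is Tractable on Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computing a Walrasian equilibrium is PPAD-hard in exchange economies with Leontief utilities, or with CES utilities whose elasticity of substitution $s$ is below $1/2$. Yet price adjustment converges quickly on large random instances. We prove that such instances are easy. Let $n$ consumers have independent random tastes over $m$ goods, and fix any endowments in which ownership is sufficiently dispersed. For every $s\in[0,1/2]$, with high probability, the equilibrium is unique and solves the Minty variational inequality on the price simplex. A tâtonnement process then comes within distance $\varepsilon$ of it in a number of steps polynomial in the parameters of the economy and linear in $\log(1/\varepsilon)$. In Leontief economies, Walras' decentralized process suffices. We also determine how much dispersion is needed. If each good is shared among about $d$ random owners, the Minty condition has a threshold at $d=\min\{m,\sqrt n,1/s\}$, up to logarithmic factors. Below the threshold, some lottery over prices leaves every good in excess supply on average.

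## 1 Introduction

Walras proposed that markets find equilibrium by *tâtonnement*: each price rises with the excess demand for its good. Scarf [22] showed that this can fail with three Leontief consumers. Complexity theory later showed that the difficulty goes beyond one process. Equilibrium computation is PPAD-hard for Leontief utilities [8] and for CES utilities with any fixed elasticity $s<1/2$ [6], whereas it is tractable for $s\ge1/2$ [7]. The Leontief problem remains hard under small random perturbations [17].

Goktas, Chura, Guneri and Greenwald [13] recently revisited the problem through variational inequalities. They prove that an extragradient form of tâtonnement converges in polynomial time under the *Minty condition* and a continuity condition. They also observe fast convergence in random Leontief economies with hundreds of goods, a class that is hard in the worst case.

Their explanation is conditional. On the unit box, the zero price vector is always a Minty solution, but excess demand is discontinuous there. They therefore assume continuity along the realized price path, which can be checked only after the process has run. This leaves open why these economies are easy, and which others are.

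### 1.1 An Average-Case Framework for Walrasian Economies

We show that these economies have a *nonzero* Minty solution. In our model, tastes are random and endowments are fixed in advance.

The expected excess demand is then that of a Fisher market, which is stable [11]. The law of large numbers does not carry this over to the finite economy. With $m>n$ Leontief goods, there are directions in which prices can move without changing the cost of any consumer's bundle, while still redistributing income. Moreover, when goods are statistically alike, sampling error is what determines the equilibrium.

The economy is instead stabilized by *sparsity*. At most about $\sqrt n$ Leontief goods come close to selling out, however many goods there are. On so few goods, diversity of tastes outweighs redistribution of income. The other goods are in excess supply by a margin that absorbs the remaining error. A positive elasticity $s$ plays the same role as having only $1/s$ scarce goods.

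### 1.2 Technical Contributions

**Stability.** Random tastes and dispersed ownership yield a unique equilibrium that satisfies a strong Minty inequality (Theorem 1). The result is uniform over $s\in[0,1/2]$. For fixed $s>0$, it covers every endowment matrix in which no consumer owns more than a $c\,s^2/\log(nm)$ share of any good.

**Computation.** Tâtonnement converges geometrically to the exact equilibrium from any initial prices (Theorem 2). To our knowledge, this is the first average-case polynomial bound for a PPAD-hard class of exchange economies with growing numbers of both goods and consumers. It covers the distribution used in the Leontief experiment of [13] (Corollary 5).

**A threshold.** Under random ownership, the dispersion we require is necessary for the Minty condition, up to logarithmic factors (Theorem 4).

Appendix A discusses related work, and Appendices B–D contain the proofs.

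## 2 Preliminaries

**Notation.** Let $n,m\ge2$ and $L=\log(nm)$. We write $\Delta$ for the unit simplex in $\mathbb R^m$, $|\cdot|$ for the Euclidean norm, and $\Pi_X$ for Euclidean projection onto $X$. Powers of vectors are taken coordinatewise, with $0^0=1$, and $1/0=\infty$. A vector is *$K$-sparse* if it has at most $K$ nonzero entries. *With high probability* (w.h.p.) means with probability at least $1-(nm)^{-5}$.

**Economies.** Each good has unit supply. Consumer $i$ has an endowment $e_i\in\mathbb R^m_+$ and a taste vector $v_i\in(0,1]^m$. These are the rows of matrices $E$ and $V$, so each column of $E$ sums to one. Utilities are CES with common elasticity $s\in[0,1/2]$, and the excess demand is
$$
z_j(p)=\sum_i (e_i\cdot p)\,\frac{v_{ij}\,p_j^{-s}}{v_i\cdot p^{1-s}}-1 .
$$
The case $s=0$ is that of Leontief utilities $\min_j x_j/v_{ij}$. The price space $\mathcal P$ is $\Delta$ if $s=0$, and the relative interior of $\Delta$ otherwise. Walras' law $p\cdot z(p)=0$ holds, and $p\in\mathcal P$ is an *equilibrium* if $z(p)\le0$.

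Following [13], the economy is *variationally stable* if it has a *Minty solution*: a point $p^*\in\Delta$ with $\langle z(p),p^*-p\rangle\ge0$ for all $p\in\mathcal P$.

**Probability.** We use the inequalities of Hoeffding, Bernstein, Chernoff and Berry–Esseen, and the following three results.

- **(T1)** [18, Theorem 4.12]. Let $\epsilon_i$ be independent uniform signs, let $\psi_i$ be 1-Lipschitz with $\psi_i(0)=0$, and let $\Psi:\mathbb R_+\to\mathbb R_+$ be convex and increasing. For bounded $T\subset\mathbb R^n$,
$$\mathbb E\Psi\Big(\tfrac12\sup_{t\in T}\Big|\sum_i\epsilon_i\psi_i(t_i)\Big|\Big)\le\mathbb E\Psi\Big(\sup_{t\in T}\Big|\sum_i\epsilon_it_i\Big|\Big).$$
- **(T2)** [12]. Let $S$ have variance one and be a sum of independent centered variables, each bounded in absolute value by a sufficiently small $\kappa$. Let $\bar\Phi$ be the standard Gaussian upper tail. For $x\le\kappa^{-1/3}$, we have $\Pr(S>x)=\bar\Phi(x)\big(1+O(\kappa(1+x_+^3))\big)$. For $x<0$ this follows from Berry–Esseen.
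- **(T3)** [23]. A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its median by $t$ with probability at most $2e^{-t^2/4}$.

## 3 Random Walrasian Economies

Fix $a,\sigma\in(0,1)$. The letters $c$ and $C$ denote positive constants that depend only on $a$ and $\sigma$.

**Assumption 1 (Random tastes).** The $v_{ij}$ are independent. The law of $v_{ij}$ depends only on the good $j$ and has variance at least $\sigma^2$. In addition, one of the following holds:

- **(a)** every law is supported on $[a,1]$;
- **(b)** $s=0$, $m\ge L^2$, and all goods have the same law on $(0,1]$, with mean $2a$.

Case (a) lets goods differ in popularity. Case (b) admits tastes arbitrarily close to zero, such as uniform ones.

**Definition (Dispersed ownership).** The matrix $E$ is *$(K,d)$-dispersed* if its entries are at most $1/d$ and, for some probability vector $w^\circ\in\mathbb R^n$, the matrix $E^\circ=E-w^\circ\mathbf 1^\top$ satisfies
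$$|E^\circ x|^2\le|x|^2/d\qquad\text{for all $K$-sparse }x .$$

In words, nobody owns much of any good, and changing the relative prices of $K$ goods redistributes little income. Dispersion alone does not remove worst-case hardness: splitting each consumer into many identical copies achieves it without changing $z$.

### 3.1 Variationally Stable Economies

**Theorem 1 (Random economies are variationally stable).** *There are constants $C_1,C_2$ with the following property. Let*
$$K=\Big\lceil\min\big\{m,\ 1/s,\ C_1\sqrt n\,L^{3/2}\big\}\Big\rceil,$$
*and let $E$ be any fixed $(K,d)$-dispersed matrix with $d\ge C_2KL$. Under Assumption 1, w.h.p. the economy has a unique equilibrium $p^*$, and*
$$\langle z(p),p^*-p\rangle\ge c\,|p-p^*|^2\qquad\text{for all }p\in\mathcal P.$$
*If $s=0$, at most $K$ goods have a positive equilibrium price.*

### 3.2 Price-Adjustment Processes

We consider two processes, each using one evaluation of excess demand per step. For $s=0$, *Walras' tâtonnement* is
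$$p_j\leftarrow\max\{0,\ p_j+\eta z_j(p)\}.$$
It is natural in the sense of [13]: each seller uses only her own price and excess demand.

For general $s$, put $q=p^{1-s}$ and $Y_j(q)=p_j^s(1+z_j(p))$. *Normalized tâtonnement* is
$$q\leftarrow\Pi_{\mathcal Q}\big(q+\eta Y(q)\big),\qquad \mathcal Q=\Big\{q\ge0:\sum_jq_j^{1/(1-s)}\le1\Big\}.$$
For $s=0$, this is tâtonnement projected onto the simplex.

**Theorem 2 (Convergence of tâtonnement).** *In the setting of Theorem 1, the following holds w.h.p. Let $v_{\min}=\min_{i,j}v_{ij}$ and $0<\eta\le c\,v_{\min}^4/m^3$. From every $p^0\in\mathcal P$, the prices of normalized tâtonnement, and those of Walras' tâtonnement if $s=0$, satisfy*
$$\Big|\frac{p^t}{|p^t|_1}-p^*\Big|\le4m\exp\big(-c\,\eta\, t/m^{3/2}\big).$$
*In particular, $O(m^5v_{\min}^{-4}\log(m/\varepsilon))$ steps suffice to come within distance $\varepsilon$ of the equilibrium.*

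In case (a), $v_{\min}\ge a$. The guarantee concerns the last iterate and its distance to the exact equilibrium.

**Remark (Pathwise continuity).** Run extratâtonnement [13] with the Euclidean kernel on $\mathbb R^m_+$ in one of these Leontief economies, starting in the relative interior of $\Delta$. Since $p^*\cdot z\ge0$, every full and half step satisfies $|p|_1\ge p^*\cdot p\ge\min_jp^0_j$. Prices therefore stay in a region where $z$ is Lipschitz, so pathwise continuity holds with a constant known in advance.

### 3.3 The Ownership Threshold

**Lemma 3 (Dispersed endowments).** *Let $1\le K\le m$.*

1. *Every $E$ with entries at most $1/d$ is $(K,d/(2K))$-dispersed.*
2. *Let $\omega_{ij}$ be i.i.d. in $[0,1]$ with mean $d/n$, and let $e_{ij}=\omega_{ij}/\sum_k\omega_{kj}$. If $d\ge CKL$, then $E$ is $(K,cd)$-dispersed with probability at least $1-(nm)^{-10}$.*

By part 1, when $s>0$, Theorems 1 and 2 apply to every $E$ with entries at most $cs^2/L$.

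The *random ownership model* is the case of part 2 in which the $\omega_{ij}$ are Bernoulli and independent of $V$. Each good is then split equally among about $d$ owners. (A good with no owner may be allocated arbitrarily.)

**Theorem 4 (Threshold for variational stability).** *Consider the random ownership model under Assumption 1, with the same taste law for all goods. Let $D=\min\{m,\sqrt n,1/s\}$.*

1. *If $d\ge CDL^{5/2}$, the conclusions of Theorems 1 and 2 hold w.h.p.*
2. *If $CL\le d\le cD/L^4$, then w.h.p. there is a finitely supported distribution $\pi$ on $\mathcal P$ with*
$$\mathbb E_{p\sim\pi}\,z_j(p)\le-\frac{c}{dL}\qquad\text{for every good }j.$$
*In particular, the economy is not variationally stable.*

Part 2 describes a money pump. An outside trader who quotes prices drawn from $\pi$ and absorbs the net trades breaks even at each quote, yet gains some of every good on average. In this regime, zero is the only Minty solution on the unit box.

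**Corollary 5 (Uniform Leontief economies).** *Let $s=0$. Draw tastes uniformly from $(0,1)$. Draw endowments uniformly from $(10^{-6},1)$ and normalize them good by good, as in [13]. If $n\ge CL^5$ and $m\ge L^2$, then w.h.p. the equilibrium is unique, and Walras' tâtonnement comes within distance $\varepsilon$ of it in $\mathrm{poly}(n,m)\log(2/\varepsilon)$ steps.*

Thus polylogarithmically many consumers suffice to stabilize $m$ markets.

## 4 Discussion

The guarantee in [13] for general Leontief economies is conditional on the price path, concerns the best iterate, and scales as $1/\varepsilon^2$. Our hypotheses concern the primitives, and the dependence on $\varepsilon$ is logarithmic. In exchange, tastes must be random. This is consistent with smoothed hardness [17], where an adversary still decides which tastes go with which endowments.

Cao and Wang [5] recently proved uniqueness and geometric convergence in CES economies satisfying $s>\tau_V(\tau_E+\tau_V)/(1+\tau_V^2)$, where $\tau_V$ and $\tau_E$ are the Birkhoff contraction coefficients of $V$ and $E$. Their condition is deterministic. It never holds at $s=0$, and it becomes more demanding as tastes grow more diverse. Theorem 1 uses diversity of tastes as the source of stability and holds for arbitrarily small $s$.

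Our results have limits. The constants are not optimized, so Corollary 5 does not certify the particular instance simulated in [13]. The two sides of Theorem 4 differ by logarithmic factors. Below the threshold we prove that the Minty condition fails, but not that tâtonnement diverges or that computation is hard.

## 5 Conclusion

Throughout the range of elasticities in which CES exchange economies are hard, random tastes and dispersed ownership make the equilibrium unique and efficiently reachable by price adjustment. Under random ownership, variational stability requires about $\min\{m,\sqrt n,1/s\}$ owners per good. Economies below this threshold are a natural candidate for an equilibrium problem that is hard on average.

## A Related Work

**Aggregation and random economies.** The idea that the distribution of consumer characteristics can regularize market demand is developed in [14, 15, 16]. In particular, Quah [16] uses independence of preferences and endowments. Nummelin [10] proves convergence of random equilibria to those of an expected economy as the population grows. Wang [24] obtains stability and uniqueness with many commodities and patient consumers. Phase transitions in other random economies have been studied with methods of statistical physics [9, 20], the latter following May [19]. Our results concern finite exchange economies, allow zero substitution and $m\gg n$, and bound the number of steps.

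**Algorithms.** Anagnostides et al. [1] solve Lipschitz variational inequalities under the Minty condition in time polynomial in the dimension and $\log(1/\varepsilon)$. They also show that deciding the condition is coNP-complete. The lottery in Theorem 4 is a *strict expected solution* in their terminology. Our contribution is to determine when the condition holds. For games, an average-case analysis appears in [2].

**Techniques.** Restricting curvature estimates to nearly sparse directions is an idea from high-dimensional statistics [3, 4, 21]. There, sparsity is assumed of the unknown vector. Here it must be proved of the equilibrium.

## B Omitted Proofs for Section 3.1

We choose $C_1$ large, and then $C_2$ large. Unnamed constants depend on neither. Since $n\ge d\ge C_2KL$, we may assume that $n$ and $L$ are large. Each probabilistic claim in Sections B.1–B.3 fails with probability $O((nm)^{-10})$. We denote the event that they all hold by $\mathcal E$.

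### B.1 Uniform Estimates

Let $A=2/a$. Define $f(t)=1/t$ for $t\ge a$, and $f(t)=2/a-t/a^2$ for $t\le a$. Then:

- $f$ is decreasing and $a^{-2}$-Lipschitz;
- $f(t)\le\min\{A,1/t\}$ for $t>0$, and $f\ge1$ on $[0,1]$;
- $-f'\ge A^{-2}$ on $[0,A]$.

For $p\in\Delta$ and $\theta\in\Theta=\{\theta\ge0:|\theta|_1\le A\}$, let
$$F(p,\theta)=\sum_i(e_i\cdot p)\,f(v_i\cdot\theta)\,v_i .$$

Put $\mu=\mathbb Ev_i$, $\tilde v_i=v_i-\mu$ and $h_i=(1,\tilde v_i)\in\mathbb R^{m+1}$. For $x\in\mathbb R^m$, put $\bar x=(\mu\cdot x,x)$, so that $v_i\cdot x=h_i\cdot\bar x$. The matrix $\Sigma=\mathbb Eh_ih_i^\top$ is diagonal, with entries in $[\sigma^2,1]$. Finally, define the norm
$$\|x\|=|x|+|x|_1/\sqrt K .$$

**Lemma B.1 (Concentration).** *Let $\beta=C\sqrt{KL/d}$. With probability $1-O((nm)^{-10})$, for all $p\in\Delta$, $\theta\in\Theta$, $x,x'\in\mathbb R^{m+1}$ and $u\in\mathbb R^m$,*
$$\Big|\sum_i(e_i\cdot p)(h_i\cdot x)(h_i\cdot x')-x^\top\Sigma x'\Big|\le\beta\|x\|\|x'\|,\tag{1}$$
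$$\Big|\sum_i(E^\circ u)_i\,f(v_i\cdot\theta)\,(h_i\cdot x)\Big|\le\beta\|u\|\|x\|.\tag{2}$$

*Proof.* Sort the coordinates of a vector by magnitude and cut them into blocks of size $K$. The Euclidean norms of the blocks sum to at most $\|\cdot\|$, as in [4]. By bilinearity, it suffices to bound the left sides by $\beta$ for $K$-sparse unit vectors. At the cost of a factor two, we may restrict these vectors to a $1/4$-net on each support. This leaves $e^{CKL}$ pairs.

Hoeffding's lemma gives $\mathbb E\cosh(t\,h_i\cdot x)\le e^{t^2/2}$ for unit $x$.

For (1), it suffices to consider the vertices of $\Delta$. The weights $e_i\cdot p$ sum to one and are at most $1/d$. The products $(h_i\cdot x)(h_i\cdot x')$ are subexponential, so Bernstein's inequality bounds the probability of a deviation $\beta/2$ by $2e^{-cd\beta^2}$.

For (2), fix $u$ and $x$, and call the sum $X(\theta)$. The entries of $E^\circ u$ sum to zero and the rows $v_i$ are i.i.d., so $\mathbb EX(\theta)=0$. Put $\gamma_i=(E^\circ u)_i\,h_i\cdot x$. Symmetrize, write $f=f(0)+(f-f(0))$, and separate the two parts by Cauchy–Schwarz. Then apply (T1), conditionally on $V$, with $t_i=\gamma_i\,v_i\cdot\theta$ and $\psi_i(t)=a^2\gamma_i(f(t/\gamma_i)-f(0))$, where $\psi_i=0$ if $\gamma_i=0$. The supremum of a linear function over $\Theta$ is attained at a vertex, so for $t>0$,
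$$\mathbb Ee^{t\sup_\theta|X|}\le\Big(\mathbb Ee^{Ct|\sum_i\epsilon_i\gamma_i|}\Big)^{1/2}\Big(\mathbb Ee^{Ct\max_j|\sum_i\epsilon_i\gamma_iv_{ij}|}\Big)^{1/2}\le2m\,e^{C't^2/d}.$$
The last step uses $|v_{ij}|\le1$ and $|E^\circ u|^2\le1/d$. Hence $\Pr(\sup_\theta|X|>\beta/2)\le2me^{-cd\beta^2}$. A union bound completes the proof. ∎

Since $\beta\le C/\sqrt{C_2}$, we may take $\beta$ as small as we wish. Applying (1) to coordinate vectors gives $\sum_i(e_i\cdot p)v_{ij}\ge a/2$ for all $p\in\Delta$ and all $j$.

**Lemma B.2 (Restricted monotonicity).** *Suppose (1) and (2) hold. For $p,p'\in\Delta$, $\theta,\theta'\in\Theta$ and $\delta=\theta-\theta'$,*
$$\langle F(p',\theta')-F(p,\theta),\delta\rangle\ge\sigma^2A^{-2}|\bar\delta|^2-\beta\|\bar\delta\|\big(\|\bar\delta\|+\|p-p'\|\big).$$

*Proof.* Since $E(p-p')=E^\circ(p-p')$, the left side equals
$$\sum_i(e_i\cdot p')\big(f(v_i\cdot\theta')-f(v_i\cdot\theta)\big)(v_i\cdot\delta)-\sum_i(E^\circ(p-p'))_i\,f(v_i\cdot\theta)(h_i\cdot\bar\delta).$$
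The first sum is at least $A^{-2}\sum_i(e_i\cdot p')(h_i\cdot\bar\delta)^2$. Apply (1) to it, and (2) to the second sum. ∎

### B.2 Auxiliary Equilibria

Given $p^*\in\Delta$, define
$$Z=\sum_j(p_j^*)^{1-s},\qquad\theta^p=p^{1-s}/Z,\qquad\theta^*=\theta^{p^*}\in\Delta,\qquad y=F(p^*,\theta^*),\qquad\lambda=y\cdot\theta^*.$$
Call $p^*$ an *auxiliary equilibrium* if it maximizes the concave function $p\mapsto y\cdot p^{1-s}$ on $\Delta$. One exists by Kakutani's theorem.

Assume (1) and (2), and fix any auxiliary equilibrium. Then $a/2\le y_j\le A$ and $a/2\le\lambda\le1$. The optimality conditions are
$$y_j=\lambda Z(p^*_j)^s\quad\text{if }s>0;\qquad y_j\le\lambda,\ \text{with equality when }p^*_j>0,\quad\text{if }s=0.\tag{3}$$
In both cases $y_j\theta^*_j=\lambda p^*_j$.

For $p\in\Delta$, set $u=p-p^*$, $\delta=\theta^p-\theta^*$, and
$$G_j=\lambda\big((1-s)p_j+sp^*_j\big)-y_j\theta^p_j,\qquad G=\sum_jG_j=y\cdot(\theta^*-\theta^p).$$
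Then
$$\lambda(1-s)u_j=y_j\delta_j+G_j.\tag{4}$$
If $s=0$, then $G_j=(\lambda-y_j)p_j\ge0$. If $s>0$, then
$$G_j=\lambda\big((1-s)p_j+sp_j^*-(p_j^*)^sp_j^{1-s}\big)\ge\lambda s\Big(\sqrt{p_j}-\sqrt{p_j^*}\Big)^2,\tag{5}$$
by the AM–GM inequality for $p_j$ and $\sqrt{p_jp_j^*}$ with weights $1-2s$ and $2s$.

Thus $0\le G\le1$. Also $y\cdot\theta^p\le1$, so $\theta^p\in\Theta$.

### B.3 Few Goods Are Nearly Scarce

Let $\phi(\theta)=\mathbb E[f(v_i\cdot\theta)v_i]$. Fix a deterministic $r\in\Delta$ with $\langle\phi(r),\theta-r\rangle\le0$ for all $\theta\in\Delta$. Such a point exists because $\phi$ is continuous. In case (b), we take $r=\mathbf 1/m$, which qualifies by symmetry. Put $\nu=|Er|$, so that $n^{-1/2}\le\nu\le d^{-1/2}$.

**Lemma B.3 (Localization).** *Suppose $sL\le1$. With probability $1-O((nm)^{-10})$, every auxiliary equilibrium satisfies*
$$\|\overline{r-\theta^*}\|^2+\|r-p^*\|^2\le C\big(\nu\sqrt L+sL+1/K\big).$$

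*Proof.* By Hoeffding's inequality, $|F(r,r)-\phi(r)|_\infty\le C\nu\sqrt L$.

Since $Z\le m^s\le1+2sL$, condition (3) gives $y_j\le\lambda(1+2sL)$. Hence $y\cdot(r-\theta^*)\le2sL$. It also follows that $p^*_j\le(1+2sL)\theta^*_j$, so $|p^*-\theta^*|_1\le4sL$.

Put $x=r-\theta^*$. By the choice of $r$,
$$\langle y-F(r,r),x\rangle\le2sL+C\nu\sqrt L .$$
Bound the left side from below by Lemma B.2, using $\|\bar x\|\le|\bar x|+3/\sqrt K$ and $\|r-p^*\|\le\|\bar x\|+8sL$. For small $\beta$, the error terms in $|\bar x|^2$ are absorbed, and the claim follows. ∎

**Lemma B.4 (Few near ties).** *Suppose $K<\min\{m,1/s\}$. Let $\tau=c_1\nu/\sqrt L$, where $c_1=\sigma/60$. With probability $1-O((nm)^{-10})$, every auxiliary equilibrium has at most $K$ goods with $y_j\ge\max_ly_l-\tau$.*

*Proof.* Here $K\ge C_1\sqrt nL^{3/2}$, so $sL+1/K\le2L/K\le\nu\sqrt L$. The bound in Lemma B.3 is therefore $C\nu\sqrt L$. We approximate most $y_j$ by independent variables that do not depend on $p^*$, and then show that these variables do not cluster near their top.

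*Step 1: approximation.* Let $H$ consist of the $\lfloor K/16\rfloor$ goods with the largest $r_j$. Let $r'$ be $r$ with those coordinates set to zero. Its entries are at most $16/K$, so $\|r'\|\le5/\sqrt K$.

The number $t_i=v_i\cdot r-\tilde v_i\cdot r'\in(0,1]$ depends only on the columns of $V$ in $H$. Define
$$g=\sum_i(e_i\cdot r)f(t_i)\tilde v_i,\qquad\alpha=\sum_i(e_i\cdot p^*)f(v_i\cdot\theta^*)\in[1,A].$$
Then $y=\alpha\mu+g+R$, where
$$R=\sum_i(E^\circ(p^*-r))_i\,f(v_i\cdot\theta^*)\tilde v_i+\sum_i(e_i\cdot r)\big(f(v_i\cdot\theta^*)-f(t_i)\big)\tilde v_i .$$

We have $v_i\cdot\theta^*-t_i=h_i\cdot x'$ for $x'=\overline{\theta^*-r}+(0,r')$, and $\|x'\|^2\le C\nu\sqrt L$. Let $x$ be a $K$-sparse unit vector. Apply (2) to the first sum in $R\cdot x$. Apply the Lipschitz bound on $f$, Cauchy–Schwarz and (1) to the second. This gives
$$(R\cdot x)^2\le C\nu\sqrt L .$$
So if $k\le K$ goods have $|R_j|>\tau$, then $k\le C\nu\sqrt L/\tau^2\le C\sqrt nL^{3/2}$. For large $C_1$, at most $K/16$ goods have $|R_j|>\tau$.

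Round $\alpha$ to the nearest multiple $\alpha'$ of $\tau$. There are $O(\sqrt{nL})$ possible values. For $j\notin H$, put $X_j=\alpha'\mu_j+g_j$, and let $N(t)=\#\{j\notin H:X_j>t\}$. All but at most $K/16$ of these goods satisfy $|y_j-X_j|\le2\tau$. If the conclusion of the lemma fails, then $\ell=\max_ly_l+2\tau$ satisfies
$$N(\ell)\le K/16\qquad\text{and}\qquad N(\ell-6\tau)\ge7K/8.\tag{6}$$

*Step 2: anticoncentration.* Fix $\alpha'$ and condition on the columns in $H$. The $X_j$ are now independent. Each $g_j$ has standard deviation at least $\sigma\nu$ and is a sum of independent centered terms bounded by $A/d$. So (T2) applies with $\kappa\le C\sqrt n/d\le C/(C_1C_2L^{5/2})$. The standardized upper tail of $X_j$ thus lies between $0.9\,\bar\Phi(x)$ and $1.1\,\bar\Phi(x)$ for all $x\le2\sqrt L$.

On this range, $-(\log\bar\Phi)'\le3\sqrt L$. A shift of $7\tau$ is at most $7c_1/(\sigma\sqrt L)$ standard deviations, so it changes $\bar\Phi$ by a factor of at most $e^{21c_1/\sigma}<1.5$. Beyond this range, the shifted tail is at most $1.65\,\bar\Phi(2\sqrt L)\le1/m$. Hence, for all $t$,
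$$\Pr(X_j>t-7\tau)\le2\Pr(X_j>t)+1/m .$$

Let $t_0=\inf\{t:\mathbb EN(t)\le K/4\}$, which is finite because $m>K$. Then $\mathbb EN(t_0-\tau)>K/4$. By right continuity $\mathbb EN(t_0)\le K/4$, so $\mathbb EN(t_0-7\tau)\le K/2+1$. By Chernoff's bound, with probability at least $1-2e^{-cK}$,
$$N(t_0-\tau)>K/16\qquad\text{and}\qquad N(t_0-7\tau)<7K/8 .$$
The first part of (6) then forces $\ell>t_0-\tau$, which contradicts the second part. A union bound over $\alpha'$ finishes the proof. ∎

### B.4 Proof of Theorem 1

**Lemma B.5 (Approximate sparsity).** *On $\mathcal E$, every auxiliary equilibrium and every $p\in\Delta$ satisfy $|u|_1^2\le CK(|u|^2+G)$.*

*Proof.* This is immediate if $K=m$. If $s>0$, then (5) and Cauchy–Schwarz give, for any set $U$ of goods,
$$|u_U|_1^2\le\frac{2G}{\lambda s}\sum_{j\in U}(p_j+p_j^*).\tag{7}$$
This settles the case $K\ge1/s$.

Otherwise, let $T$ be the set of at most $K$ goods from Lemma B.4. Then $|u_T|_1^2\le K|u|^2$, and it remains to treat the goods outside $T$. Note that $\tau K\ge c_1C_1L$.

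If $s=0$, each $j\notin T$ has $p^*_j=0$ and $G_j\ge\tau p_j$. Therefore
$$|u_{T^c}|_1^2\le|u_{T^c}|_1\le G/\tau\le KG.$$

If $s>0$, put $\tau'=a\tau/4$ and $\zeta=e^{-\tau'/s}$. For large $C_1$, we have $\tau'/s\ge\tau'K\ge4L$. By (3), each $j\notin T$ satisfies
$$(p^*_j)^s\le y_j/\max_ly_l\le e^{-2\tau'},$$
so $p_j^*\le\zeta^2$. We split these goods in two.

- If $p_j\ge\zeta$, then $|u_j|\le p_j$ and $G_j\ge\lambda p_j(1-s-e^{-\tau'})\ge\lambda\tau'p_j/4$. As for $s=0$, the squared $\ell_1$ norm of $u$ on these goods is at most $CKG$.
- The remaining goods form a set $U$ with $\sum_{j\in U}(p_j+p_j^*)\le2m\zeta$. Since $\tau'/s\ge4L$, we have $m\zeta/s\le1/\tau'\le K$. Now (7) gives $|u_U|_1^2\le CKG$. ∎

*Proof of Theorem 1.*

*Step 1: the auxiliary economy is stable.* Work on $\mathcal E$, and let $Q=|\bar\delta|^2+G$. By (4) and $G\le1$,
$$|u|^2\le CQ\qquad\text{and}\qquad|\bar\delta|_1\le C(|u|_1+G).$$
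With Lemma B.5, this gives $\|u\|^2+\|\bar\delta\|^2\le CQ$. Lemma B.2 then yields, for small $\beta$,
$$M(p):=\langle F(p,\theta^p),\theta^*-\theta^p\rangle=G+\langle y-F(p,\theta^p),\delta\rangle\ge cQ\ge c'\|u\|^2.\tag{8}$$

*Step 2: $v_i\cdot\theta^*\ge a$ for every $i$.* This is automatic in case (a).

In case (b), we have $s=0$ and $\theta^p=p$. Any auxiliary equilibrium $p$ has $M(p)\le0$, so by (8) the auxiliary equilibrium is unique on $\mathcal E$. Also $K\ge L^2$ and $d\ge C_2L^3$. Lemma B.3 therefore gives, for large $C_2$,
$$|p^*|^2\le2/m+C\big(\sqrt{L/d}+1/K\big)\le a^2/(20L).$$

Let $V'$ be $V$ with row $i$ resampled, and let $F'$ be the corresponding operator. Suppose $\mathcal E$ holds for $V'$, and let $p'$ be its auxiliary equilibrium. Since $V'$ is independent of $v_i$, Hoeffding's inequality gives
$$\Pr(v_i\cdot p'<3a/2\mid V')\le e^{-a^2/(2|p'|^2)}\le e^{-10L}.$$
If $\mathcal E$ also holds for $V$, then (8) and the optimality of $p'$ give
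$$\frac{c'}{K}|p^*-p'|_1^2\le\langle F(p',p')-F'(p',p'),\,p^*-p'\rangle\le\frac Ad|p^*-p'|_1 .$$
So $|p^*-p'|_1\le CK/d\le a/2$, and hence $v_i\cdot p^*\ge a$. After a union bound over $i$, the total failure probability is $O((nm)^{-9})$.

*Step 3: the true economy.* Write $q=p^{1-s}$ and $q^*=(p^*)^{1-s}$. Recall that
$$Y(q)=\sum_i(e_i\cdot p)\frac{v_i}{v_i\cdot q}.$$
By Step 2, $y=Z\,Y(q^*)$ and $\lambda=1$. So (3) says that $p^*\in\mathcal P$ and $z(p^*)\le0$.

For $p\in\mathcal P$, put $b_i=v_i\cdot\theta^*$ and $t_i=v_i\cdot\theta^p$. Either $f(t_i)=1/t_i$, or else $t_i<a\le b_i$ and $f(t_i)\le1/t_i$. Therefore
$$\langle Y(q),q^*-q\rangle=\sum_i(e_i\cdot p)\frac{b_i-t_i}{t_i}\ge M(p).$$
Since $Z^2\le m$, inequality (8) gives
$$\langle Y(q),q^*-q\rangle\ge c\big(|p-p^*|^2+|q-q^*|^2/m+G\big),\qquad G=\langle Y(q^*),q^*-q\rangle.\tag{9}$$

By AM–GM, $p_j^s(q_j^*-q_j)\le(1-s)(p^*_j-p_j)$. Multiplying by $1+z_j(p)\ge0$ and summing shows that the left side of (9) is at most $(1-s)\langle z(p),p^*-p\rangle$. This proves the inequality of the theorem.

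Any equilibrium $p$ has $\langle z(p),p^*-p\rangle\le0$, so $p=p^*$. For $s=0$, the bound on the number of priced goods follows from (3) and Lemma B.4, and is trivial if $K=m$. ∎

## C Omitted Proofs for Section 3.2

*Proof of Theorem 2.* We work on the event that (9) holds. For any two price vectors in $\mathcal P$, we have $v_i\cdot q\ge v_{\min}$ and $|p_j-p'_j|\le2|q_j-q'_j|$. Hence $|Y_j(q)-Y_j(q')|\le3|q-q'|_1/v_{\min}^2$, and $Y$ is Lipschitz with constant $\Lambda=3m/v_{\min}^2$. The step size satisfies $\eta\Lambda^2\le c/m$.

Let $X$ be closed and convex, and let $x^+=\Pi_X(x+\eta g)$. For $x^*\in X$, the projection inequality gives
$$|x^+-x^*|^2\le|x-x^*|^2-|x^+-x|^2+2\eta\langle g,x^+-x^*\rangle.$$
For any vector $g^*$, Young's inequality then yields
$$|x^+-x^*|^2-2\eta\,g^*\!\cdot x^+\le|x-x^*|^2-2\eta\,g^*\!\cdot x-2\eta\langle g,x^*-x\rangle+\eta^2|g-g^*|^2.\tag{10}$$

*Normalized tâtonnement.* The vector $q+\eta Y(q)$ is positive and lies outside $\mathcal Q$. Its projection therefore satisfies the defining constraint with equality, and is positive if $s>0$. So prices remain in $\mathcal P$.

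Let $W=|q-q^*|^2+2\eta G\le4$. Apply (10) with $g^*=Y(q^*)$, and then (9):
$$W^+\le W-c\eta\big(|q-q^*|^2/m+G\big)\le(1-c'\eta/m)W .$$
Since $|p-p^*|\le2\sqrt W$, the claim follows.

*Walras' tâtonnement.* By Walras' law, $p\cdot p^+\ge p\cdot(p+\eta z(p))=|p|^2$. Hence $|p|$ never decreases, and $|p|_1\ge m^{-1/2}$ throughout.

Let $\hat p=p/|p|_1$. For $\gamma\ge m^{-1/2}$, define
$$W_\gamma(p)=|p-\gamma p^*|^2-2\eta\,z(p^*)\cdot p=|p-\gamma p^*|^2+2\eta|p|_1G(\hat p).$$
We have $\langle z(p),\gamma p^*-p\rangle=\gamma\langle Y(\hat p),p^*-\hat p\rangle$. So (9) and (10), with $g^*=z(p^*)$, give
$$W_\gamma(p^+)\le W_\gamma(p)-c\eta m^{-1/2}\big(|\hat p-p^*|^2+G(\hat p)\big).$$

Taking $\gamma=1$ shows that $W_1\le4$ at all times, so $|p|_1\le3\sqrt m$. Now let $W=\min_{\gamma\ge m^{-1/2}}W_\gamma$. Taking $\gamma=|p|_1$ shows that $W\le9m(|\hat p-p^*|^2+G(\hat p))$. Hence $W^+\le(1-c'\eta m^{-3/2})W$.

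Finally, for the minimizing $\gamma$,
$$|\hat p-p^*|\le2|p-\gamma p^*|_1/|p|_1\le2m\sqrt W .\qquad∎$$

## D Omitted Proofs for Section 3.3

*Proof of Lemma 3.* For part 1, let $w^\circ$ be the first column of $E$. Each column of $E^\circ$ has squared norm at most $2/d$. So $|E^\circ x|^2\le2|x|_1^2/d\le2K|x|^2/d$ for $K$-sparse $x$.

For part 2, Chernoff's bound shows that all column sums of $(\omega_{ij})$ are at least $d/2$, so $e_{ij}\le2/d$. Let $S$ be the diagonal matrix of these sums, and let $\tilde\Omega=(\omega_{ij}-d/n)$. With $w^\circ=\mathbf 1/n$,
$$E^\circ=(I-\mathbf 1\mathbf 1^\top/n)\,\tilde\Omega\,S^{-1}.$$
For a unit vector $x$, the function $|\tilde\Omega x|$ is convex and 1-Lipschitz in the entries, and has second moment at most $d$. By (T3), it exceeds $3\sqrt d$ with probability at most $2e^{-d/4}$. A union bound over nets with at most $(9m)^K$ points in total gives $|\tilde\Omega x|\le C\sqrt d\,|x|$ for all $K$-sparse $x$. Hence $|E^\circ x|\le C|x|/\sqrt d$ for these $x$. ∎

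*Proof of Theorem 4(1) and Corollary 5.* We have $K\le2C_1DL^{3/2}$. Condition on $E$, and combine Lemma 3(2) with Theorems 1 and 2, whose failure probability is $O((nm)^{-9})$. In Corollary 5, the parameter $d$ is at least $n/2$, so $n\ge CL^5$ suffices. Also $v_{\min}\ge(nm)^{-11}$, except with probability at most $(nm)^{-10}$. ∎

*Proof of Theorem 4(2).* We partition the goods into cells whose owners have a slightly elevated taste for the goods in their own cell. The lottery then prices one cell at a time. Each estimate below fails with probability $O((nm)^{-10})$, after a union bound over consumers, goods and cells.

We first treat $s=0$. Write $\mu$ for the common mean, and let $k=\lceil C_3dL^2\rceil$. We choose $C_3$ large, and then take the constant $c$ in the hypothesis small. This ensures that $m\ge3k$ and $kd\le n$. Every good has between $d/2$ and $2d$ owners.

*Step 1: the partition.* Divide the goods into fixed blocks of sizes between $3k$ and $6k$. In each block, fix disjoint sets $S^+$ and $S^-$ of size $k$, and let $B$ be the remainder. Put
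$$x=E\mathbf 1_{S^+},\qquad W_j=\sum_ix_i\tilde v_{ij}.$$
The two cells of the block are
$$T^+=S^+\cup\{j\in B:W_j>0\},\qquad T^-=S^-\cup\{j\in B:W_j\le0\}.$$
For each cell $T$, let $p_T=\mathbf 1_T/|T|$. The lottery $\pi$ selects $p_T$ with probability $|T|/m$.

No consumer owns a share in more than $CL$ goods of $S^+$, so $|x|_\infty\le CL/d$. Since $E$ is nonnegative, $|x|^2\ge k/(2d)$. Therefore
$$|x|_\infty/|x|\le C\sqrt{L/k}.\tag{11}$$

*Step 2: the selection barely affects any one consumer.* Condition on $E$, and let $j\in B$. The variable $\tilde v_{ij}$ is centered and independent of $W_j-x_i\tilde v_{ij}$. By Berry–Esseen and (11),
$$\big|\mathbb E\,\tilde v_{ij}\mathbf 1[W_j>0]\big|\le\Pr(|W_j|\le2x_i)\le C\sqrt{L/k}.$$
Define $\xi^T_i=v_i\cdot p_T-\mu$. Hoeffding's inequality across the independent columns gives
$$|\xi^T|_\infty\le C\sqrt{L/k}\le\mu/2 .$$
In particular, $v_i\cdot p_T\ge a$ in both cases of Assumption 1.

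Since $\sum_ie_i\cdot p_T=1$, we can write
$$\mathbb E_\pi z_j=N_j-\sum_T\frac{|T|}m\,\Gamma_T,\tag{12}$$
where
$$N_j=\sum_i\tilde v_{ij}\sum_T\frac{e_i\cdot\mathbf 1_T}{m}f(v_i\cdot p_T),\qquad\Gamma_T=\sum_i(e_i\cdot p_T)\frac{\xi_i^T}{\mu+\xi_i^T}\ge\frac{\langle Ep_T,\xi^T\rangle}{\mu}-\frac{CL}k .$$

*Step 3: the gain.* By Berry–Esseen, $\Pr(W_j\ge\sigma|x|\mid E)\ge0.1$. Chernoff's bound gives $\sum_{j\in B}(W_j)_+\ge ck|x|$. Hoeffding's inequality gives $|\sum_{j\in S^+}W_j|\le C|x|\sqrt{kL}$. So the columns $S^+$ of $E$ contribute
$$\frac1{|T^+|^2}\sum_{j\in T^+}W_j\ge\frac{c|x|}k\ge\frac{c'}{\sqrt{dk}}$$
to $\langle Ep_{T^+},\xi^{T^+}\rangle$.

To bound the other contributions, condition on $V$, on the columns $S^+$ of $E$, and on the number of owners of each good. This fixes both cells of the block and their vectors $\xi^T$. The owner sets of the other goods remain independent and uniform.

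The average entry of $\xi^T$ has magnitude at most $\max_j|\frac1n\sum_i\tilde v_{ij}|\le C\sqrt{L/n}$. By Hoeffding's inequality for sampling without replacement, the columns $T\setminus S^+$ contribute at most
$$C\sqrt{L/n}+C|\xi^T|_\infty\sqrt{L/(dk)}$$
in magnitude to $\langle Ep_T,\xi^T\rangle$.

The cells $T^+$ contain at least a sixth of all goods. Hence
$$\sum_T\frac{|T|}m\,\Gamma_T\ge\frac c{\sqrt{dk}}-\frac{CL}k-C\sqrt{L/n}.\tag{13}$$

*Step 4: the noise.* Let $w=E\mathbf 1/m$. Chernoff's bound gives $|w|^2\le|w|_\infty\le C(1/n+L/(dm))$.

Condition on $E$ and on every column of $V$ except $j$. At most two partitions remain possible. Fix either one, and evaluate $N_j$ with that partition. Its $i$th term is $\tilde v_{ij}$ times a nonincreasing function of $v_{ij}$ with values in $[0,Aw_i]$. The terms are therefore independent and have nonpositive means. Hoeffding's inequality and a union bound over the two partitions give
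$$N_j\le C|w|\sqrt L\le C\big(\sqrt{L/n}+L/\sqrt{dm}\big).\tag{14}$$

For large $C_3$, the first two terms of (13) sum to at least $c/(dL)$. The hypothesis $d\le c\min\{m,\sqrt n\}/L^4$ makes the last term of (13) and the right side of (14) together at most half as large. So (12) gives $\mathbb E_\pi z_j\le-c/(dL)$ for every $j$.

*Step 5: positive elasticity.* If $s>0$, we are in case (a). Replace each $p_T$ by $(1-1/n)p_T+\mathbf 1/(nm)\in\mathcal P$. This changes the Leontief excess demand by $O(1/n)$. At the new prices, $p_j^{-s}\in[1,e^{sL}]$, so the CES and Leontief excess demands differ by $O(sL)$. Since $sd\le c/L^4$ and $d\le c\sqrt n/L^4$, both changes are small compared with $1/(dL)$.

Finally, for every nonzero $p^*\ge0$, Walras' law gives
$$\mathbb E_\pi\langle z(p),p^*-p\rangle=p^*\cdot\mathbb E_\pi z<0 .$$
So $p^*$ is not a Minty solution. ∎
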